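# PPCC AS GREEDY PEELING: A SHORT PROOF OF THE MOMENT-MATCHING GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Price-Preserving Calibration Coreset (PPCC) algorithm picks $N$ of $M$ calibration samples so that their mean feature is close to that of the pool. Its main guarantee says that the squared error is at most that of an average $N$-subset, minus an explicit margin. The existing proof computes a conditional expectation from the moments of sampling without replacement. We show that this calculation is unnecessary. For one fixed weighting of the complete graph on the pool, the conditional expectation is proportional to the mean edge weight among the unselected samples, and PPCC always deletes a vertex of maximum degree. The whole theorem, including its exact margin, then follows from the fact that the degrees sum to twice the total edge weight.

## 1 INTRODUCTION

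Post-training quantization estimates activation statistics from a few calibration samples. Anonymous (2026) relates the choice of these samples to matching the mean of a finite set of feature vectors, and proposes PPCC, a variant of herding (Welling, 2009) with a correction for the finite pool. The main result, Thm. 4.2 of that paper, compares PPCC with uniform sampling.

The only earlier proof of this theorem that we know is the original one (Anonymous, 2026, Appx. B.8). It uses the method of conditional expectations, as Har-Peled & Robson (2024) do for a related selector. Both arguments use inclusion probabilities to evaluate a potential, namely the expected error after a random completion. Appx. A discusses these works and the sources of the graph arguments used below.

The theorem, however, asserts only how the potential changes from step to step. This raises a question: *can those changes be found without evaluating the potential?*

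Our **first** contribution identifies PPCC with a classical procedure, greedy peeling of a weighted graph (Sec. 3.1). The potential becomes a mean edge weight (Lem. 3.1), and the selection score, correction included, becomes a degree (Lem. 3.2).

Our **second** contribution is the resulting proof of the full guarantee (Thm. 3.3). It expands one square, computes one degree, and counts each edge twice. It relies on no cited result.

## 2 Problem Formulation

Fix a pool $\mathcal U=\{1,\dots,M\}$ with $M\ge4$, and a budget $1\le N\le\lfloor M/2\rfloor$. Sample $i$ has a feature vector $\boldsymbol\phi_i\in\mathbb R^D$. In the quantization setting its entries are sensitivity-weighted activation moments, but here the vectors are arbitrary. Put

$$
\mathbf y_i\triangleq\boldsymbol\phi_i-\frac1M\sum_{j\in\mathcal U}\boldsymbol\phi_j,\qquad
e_i\triangleq\|\mathbf y_i\|^2,\qquad
V_\phi\triangleq\frac1M\sum_{i\in\mathcal U}e_i,\qquad
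e_{\min}\triangleq\min_{i\in\mathcal U}e_i .
$$

The vectors $\mathbf y_i$ sum to zero. The discrepancy of an $N$-subset $\mathcal S$ is half the squared distance between its mean feature and the pool mean:

$$
J_2(\mathcal S)\triangleq\frac1{2N^2}\Big\|\sum_{i\in\mathcal S}\mathbf y_i\Big\|^2. \tag{1}
$$

**Selection Rule.** Let $\mathcal S_t$ be the set chosen after $t$ steps, with $\mathcal S_0=\varnothing$. Write $\mathcal R_t\triangleq\mathcal U\setminus\mathcal S_t$ and $\mathbf h_t\triangleq\sum_{i\in\mathcal S_t}\mathbf y_i$. PPCC (Anonymous, 2026, Alg. 1) first takes a sample minimizing $e_i$. For $t=1,\dots,N-1$, it then adds an $i\in\mathcal R_t$ maximizing

$$
s_t(i)\triangleq\langle\mathbf r_t,\mathbf y_i\rangle-\frac{\lambda_t}{2t}\,e_i,
\qquad \mathbf r_t\triangleq-\frac{\mathbf h_t}{t},
\qquad \lambda_t\triangleq\frac{M-2N+t}{M-N-1}. \tag{2}
$$

Ties may be broken in any way. The output is $\mathcal S_N^{\mathrm{PPCC}}=\mathcal S_N$.

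**Completion Potential.** Let $\Phi_t$ be the average of $J_2(\mathcal S)$ over all $N$-subsets $\mathcal S\supseteq\mathcal S_t$. If $\mathcal S_N^{\mathrm{rand}}$ is a uniformly random $N$-subset, then by definition

$$
\Phi_0=\mathbb E[J_2(\mathcal S_N^{\mathrm{rand}})\mid\mathcal U],
\qquad
\Phi_N=J_2(\mathcal S_N^{\mathrm{PPCC}}). \tag{3}
$$

## 3 Moment Matching by Greedy Peeling

We first translate the potential and the score into graph terms (Sec. 3.1), and then deduce the guarantee (Sec. 3.2).

### 3.1 Graph Representation

Let $K\triangleq M-N\ge2$ be the number of samples left out at the end. Give each edge $\{i,j\}$ of the complete graph on $\mathcal U$ the weight

$$
w_{ij}\triangleq 2(K-1)\langle\mathbf y_i,\mathbf y_j\rangle+e_i+e_j , \tag{4}
$$

which may be negative. For $\mathcal R\subseteq\mathcal U$ with $|\mathcal R|\ge2$, let $A(\mathcal R)$ be the mean weight of the edges inside $\mathcal R$.

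**Lemma 3.1** (Potential as Mean Edge Weight). *For $0\le t\le N$,*

$$
\Phi_t=\frac{K}{4N^2}\,A(\mathcal R_t).
$$

**Remark.** Appx. B.1 contains the proof. The idea is that the omitted vectors have the same sum as the selected ones, up to sign. The weights (4) spread each diagonal term of its squared norm over the $K-1$ edges at that vertex.

**Lemma 3.2** (Score as Degree). *For $0\le t<N$ and $i\in\mathcal R_t$, the degree $d_t(i)\triangleq\sum_{j\in\mathcal R_t\setminus\{i\}}w_{ij}$ equals*

$$
d_t(i)=Q_t-2(K-1)\langle\mathbf h_t,\mathbf y_i\rangle-(M-2N+t)\,e_i,
\qquad Q_t\triangleq\sum_{j\in\mathcal R_t}e_j . \tag{5}
$$

*Every step of PPCC, including the first, deletes from $\mathcal R_t$ a vertex of maximum degree.*

**Remark.** Appx. B.2 contains the proof. The weights never change. The correction $\lambda_t$ varies with $t$ only because each remaining vertex loses one neighbor per step.

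### 3.2 The Guarantee

**Theorem 3.3** (Moment-Matching Guarantee; Anonymous, 2026, Thm. 4.2). *For $M\ge4$ and $1\le N\le\lfloor M/2\rfloor$, every run of PPCC satisfies*

$$
J_2(\mathcal S_N^{\mathrm{PPCC}})=\Phi_N\le\dots\le\Phi_1\le\Phi_0=\mathbb E[J_2(\mathcal S_N^{\mathrm{rand}})\mid\mathcal U],
$$

*and*

$$
\Phi_0-\Phi_1=\frac{(M-N)(M-2N)}{2N^2(M-1)(M-2)}\,(V_\phi-e_{\min}).
$$

*In particular, $J_2(\mathcal S_N^{\mathrm{PPCC}})\le\Phi_1<\Phi_0$ if $M>2N$ and $e_{\min}<V_\phi$.*

**Remark.** Appx. B.3 contains the proof. Deleting a vertex of average degree would leave the mean edge weight unchanged, so each step gains in proportion to the maximum degree minus the average degree. At the first step, (5) shows that this difference is $(M-2N)(V_\phi-e_{\min})$.

## 4 Conclusion

PPCC is maximum-degree peeling of a fixed weighted graph on the pool. Both the monotonicity of its potential and its exact margin over uniform sampling come from the identity for deleting one vertex.

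## A Related Work

**Derandomized Mean Sampling.** The algorithm, the potential, and the statement of Thm. 3.3 are due to Anonymous (2026). Earlier, Har-Peled & Robson (2024, Lem. 4.1) used conditional expectations to find a subset whose squared centroid error is at most that of a uniform sample in expectation. Their algorithm accepts or rejects points in a fixed order, so their result does not cover the rule (2) or its margin.

**Greedy Peeling.** Asahiro et al. (2000) analyze repeated deletion of a minimum-degree vertex for finding dense subgraphs. Our peeling is the same procedure with the signs reversed. Hara et al. (2017) select features by greedily reducing the sum of a nonnegative matrix over the unselected indices. Applied to the Gram matrix of the $\mathbf y_i$, their rule would give (2) with $\lambda_t$ replaced by $1$. Averaging edge densities over subsets of a fixed size is a standard argument in extremal graph theory, associated with Katona et al. (1964).

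**Subset Objectives as Graph Weights.** Chen et al. (2025, Sec. 5.2) express kernel discrepancy minimization as a clique problem with vertex and edge weights. Gollapudi & Sharma (2009) absorb vertex weights into edge weights when the subset size is fixed, which is the device used in (4). Our addition is the observation that this device, applied to the omitted samples, reproduces exactly the PPCC rule and its potential.

## B Proofs

### B.1 Proof of Lem. 3.1

*Proof.* Let $|\mathcal S|=N$ and $\mathcal B=\mathcal U\setminus\mathcal S$. Each vertex of $\mathcal B$ lies on $K-1$ edges inside $\mathcal B$, and $\sum_{i\in\mathcal B}\mathbf y_i=-\sum_{i\in\mathcal S}\mathbf y_i$. Summing (4) over these edges gives

$$
\binom K2A(\mathcal B)=(K-1)\Big\|\sum_{i\in\mathcal B}\mathbf y_i\Big\|^2=2N^2(K-1)\,J_2(\mathcal S),
$$

so $J_2(\mathcal S)=\frac K{4N^2}A(\mathcal B)$. As $\mathcal S$ ranges over the $N$-subsets containing $\mathcal S_t$, the set $\mathcal B$ ranges over the $K$-subsets of $\mathcal R_t$. Every edge of $\mathcal R_t$ lies in equally many of them, so $A(\mathcal B)$ averages to $A(\mathcal R_t)$. □

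### B.2 Proof of Lem. 3.2

*Proof.* The $M-t-1$ other vertices of $\mathcal R_t$ have $\sum_j\mathbf y_j=-\mathbf h_t-\mathbf y_i$ and $\sum_je_j=Q_t-e_i$. Hence

$$
d_t(i)=2(K-1)\langle\mathbf y_i,-\mathbf h_t-\mathbf y_i\rangle+(M-t-2)\,e_i+Q_t ,
$$

which is (5). For $t\ge1$, it reads $d_t(i)=Q_t+2t(K-1)s_t(i)$, so a sample of maximum score has maximum degree. For $t=0$, it reads $d_0(i)=Q_0-(M-2N)e_i$. Since $M\ge2N$, a sample minimizing $e_i$ has maximum degree. □

### B.3 Proof of Thm. 3.3

*Proof.* Fix $t<N$ and let $m=M-t\ge3$. The edges inside $\mathcal R_t$ have total weight $W=\binom m2A(\mathcal R_t)$, so the average degree is $\bar d_t=2W/m=(m-1)A(\mathcal R_t)$. Therefore

$$
W-\bar d_t=\binom{m-1}2A(\mathcal R_t),
\qquad
W-\max_id_t(i)=\binom{m-1}2A(\mathcal R_{t+1}),
$$

where the second equality holds because PPCC deletes a vertex of maximum degree (Lem. 3.2). Subtracting and applying Lem. 3.1 gives

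$$
\Phi_t-\Phi_{t+1}=\frac{M-N}{2N^2(m-1)(m-2)}\Big(\max_id_t(i)-\bar d_t\Big)\ \ge\ 0. \tag{6}
$$

With (3), this proves the chain of inequalities. At $t=0$ we have $m=M$ and $d_0(i)=Q_0-(M-2N)e_i$, so the last factor in (6) is $(M-2N)(V_\phi-e_{\min})$. This gives the stated margin, which is positive when $M>2N$ and $e_{\min}<V_\phi$. □

## C Additional Discussion

Nothing in this appendix is needed for Thm. 3.3.

### C.1 Comparison with the Original Proof

Both proofs ultimately use that the best choice is at least as good as the average one. They differ in the work needed to apply this to the explicit rule (2). Equation numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Describe the potential | Compute the first and second moments of a sample without replacement, (56)–(57), and combine them into the closed form (58) | Expand one square and use symmetry |
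| Identify the rule | Expand (58) again after adding a point, (60) | Sum the weights at one vertex |
| Prove monotonicity | Apply the tower property, (61) | Use the vertex-deletion identity |
| Find the margin | Evaluate (58) at $t=0$ and $t=1$, and subtract | Read the same identity at $t=0$ |

The present proof computes no inclusion probability and no sampling variance. It never needs the value of $\Phi_0$ or $\Phi_1$.

### C.2 Further Consequences

**Exact Total Gain.** Summing (6) over $t$ gives the exact improvement of PPCC over uniform sampling. The improvement is zero if and only if, at every step, all remaining vertices have the same degree.

**Larger Budgets.** Apart from ensuring $K\ge2$, the assumption $N\le M/2$ was used only for the first choice. For $M/2<N\le M-2$, start instead from a sample maximizing $e_i$. The same proof gives the chain of inequalities and the margin formula, with $\max_ie_i$ in place of $e_{\min}$.

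**Closed Form of the Potential.** The formula on which the original proof rests is also available. Averaging (5) over $\mathcal R_t$, with $\sum_{i\in\mathcal R_t}\mathbf y_i=-\mathbf h_t$, gives

$$
\bar d_t=\frac{2}{M-t}\Big[(K-1)\|\mathbf h_t\|^2+(N-t)Q_t\Big].
$$

Since $\Phi_t=K\bar d_t/\big(4N^2(M-t-1)\big)$, this is Eq. (58) of Anonymous (2026).
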